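# The Exact Trade-off between Sample Size and Approximation Ratio for k-Median with Large Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many data points must be inspected to approximate k-Median in a general metric, when some optimal solution has at least $\epsilon n/k$ points in every cluster. For each fixed ratio $\rho>2$, with $\epsilon$ bounded away from 1 and $k\to\infty$, the answer is
$$(1+o(1))\,\frac{k\ln k}{\epsilon\,h(2/\rho)},\qquad h(\theta)=1-\theta+\theta\ln\theta .$$
The lower bound holds for adaptive algorithms with unlimited computation. It is matched by an algorithm that draws one uniform sample and takes time independent of $n$, though exponential in $k$. We also show that, for an absolute constant $c_0>0$ and every fixed $\epsilon<1$, ratio $2+c_0$ cannot be attained in time polynomial in $k$ and independent of $n$, unless NP = RP.

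**Keywords:** clustering, sampling, sublinear, lower bounds

## 1. Introduction

When a data set is too large to read, it is natural to cluster a sample of it. A larger sample should give a better clustering, and a user who must choose the sample size needs to know how much better. We answer this question for k-Median, under the assumption that the optimal clusters are large.

*Clustering in time independent of data size.* Meyerson, O'Callaghan, and Plotkin (2004) considered instances in which each optimal cluster holds at least $\epsilon n/k$ of the $n$ points. They obtained a constant ratio, close to 9, from $O(\frac k\epsilon\log\frac k\epsilon)$ samples in time polynomial in $k/\epsilon$. They also showed that $\Omega(k/\epsilon)$ samples are necessary.

Their analysis asks that each cluster receive some fraction of its expected share of the sample, and their ratio worsens as that fraction falls. Their lower bound does not depend on the ratio, so it leaves open whether this trade-off belongs to the problem or only to the analysis. We show that it belongs to the problem. If the worst-represented cluster receives a fraction $\theta$ of its share, the best possible ratio is asymptotically $2/\theta$.

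*Other work on sampling.* Mishra, Oblinger, and Pitt (2001), Ben-David (2007), and Czumaj and Sohler (2007) give guarantees with an additive error, using samples whose size depends on the diameter.

The closest later work is that of Huang, Jiang, and Lou (2023), who make the large-cluster assumption. In Euclidean space they obtain ratio $1+\eta$ from $\tilde O(k^2/(\epsilon\eta^3))$ samples. They choose medians from a known ambient space, and their bound for general metrics grows with the logarithm of the size of that space. Their lower bound is $\Omega(1/\epsilon)$, for $k=2$. They observe that the optimum of the sample can be a poor solution, and they remedy this by requiring large clusters on the sample. Our algorithm uses a version of their remedy. Carmel and Krauthgamer (2026) study k-Means in Hilbert space under an additional separation assumption, again with sample size quadratic in $k$.

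*Polynomial time.* When all the data can be read, ratio $2+\eta$ is attainable in polynomial time (Cohen-Addad et al., 2025). Recent preprints report 1.95 (Buhai et al., 2026) and $1+2/e+\eta$ (OpenAI, 2026). When medians may lie anywhere in $\ell_\infty$, ratios below 2 are NP-Hard (Cohen-Addad, Karthik, & Lee, 2021). For sampling algorithms we prove hardness strictly above 2. Thus ratios near 2 can be had with few samples, or in polynomial time, but not with both unless NP = RP.

*Overview.* Section 2 fixes the model and Section 3 states the results. Section 4 presents the algorithm. Section 5 shows that simply solving k-Median on the sample would not suffice. Section 6 proves the lower bounds.

## 2. Preliminaries

An instance is a set $N$ of $n$ points with a metric $d$, and an integer $k$. As in Meyerson et al. (2004), points may be co-located. A solution is a nonempty set $K\subseteq N$ of at most $k$ medians. We normalize costs as averages:
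$$f^N(K)=\frac1n\sum_{x\in N}d(x,K),\qquad \mathrm{OPT}=\min_K f^N(K).$$
The instance is *$\epsilon$-large* if some optimal solution has $k$ clusters of at least $\epsilon n/k$ points each. Throughout, $p=\epsilon/k$.

*The model.* An algorithm knows $n$, $k$ and $\epsilon$. It refers to points by their indices and makes distance queries, possibly adaptively. A point is *inspected* if it occurs in a query. The output may include points that were not inspected.

Let $s^*(k,\epsilon,\rho)$ be the least $s$ for which some randomized algorithm, on every $\epsilon$-large instance of every size, inspects at most $s$ points and returns a $\rho$-approximation with probability at least $2/3$.

*The function h.* We use the following standard facts.

**Fact 2.1.** *Let $0<\theta<1$.*

1. *A binomial variable with mean $\nu$ is less than $\theta\nu$ with probability at most $e^{-\nu h(\theta)}$.*
2. *$h(1-u)=\sum_{j\ge2}\frac{u^j}{j(j-1)}$ for $0\le u<1$. Hence $(1-\theta)^2/2\le h(\theta)\le(1-\theta)^2$.*
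3. *$\theta\ln^2\theta\le(1-\theta)^2$.*

The first is the Chernoff Bound. The third is $z\le\sinh z$ with $\theta=e^{-2z}$.

## 3. Our results

Our main result gives the sample size with its leading constant.

**Theorem 1.** *Fix $\epsilon_0<1$, and let $k\to\infty$ with $\epsilon=\epsilon(k)\le\epsilon_0$. Let $\rho>2$ be fixed or, more generally, let $\rho=\rho(k)$ be bounded with $\rho-2\ge k^{-o(1)}$. Then*
$$s^*(k,\epsilon,\rho)=(1+o(1))\,\frac{k\ln k}{\epsilon\,h(2/\rho)}.$$

For example, ratios 9, 4, 3 and 2.5 require about 2.25, 6.52, 15.9 and 46.5 times $\frac k\epsilon\ln k$ points. For ratio $2+\eta$ with $\eta\to0$, the multiplier is asymptotic to $8/\eta^2$. Up to constant factors, we can treat much smaller $\eta$.

**Theorem 2.** *For all $k\ge2$ and $\epsilon,\eta\in(0,1]$,*
$$s^*(k,\epsilon,2+\eta)=O\!\left(\frac{k}{\epsilon\eta^2}\log\frac k\eta\right).$$
*For fixed $\epsilon_0,a\in(0,1)$, this is tight up to a constant factor whenever $\epsilon\le\epsilon_0$, $\eta\ge k^{-a}$, and $k$ is sufficiently large.*

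Both upper bounds come from an algorithm that takes time $s^{k+O(1)}$ on a sample of size $s$. Near ratio 2, superpolynomial time is unavoidable.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Fix $\epsilon\in(0,1)$ and $\beta>0$. Unless NP = RP, no randomized algorithm runs in time polynomial in $n$, inspects at most $k^{O(1)}n^{1-\beta}$ points, and returns a $(2+c_0)$-approximation with probability at least $2/3$ on every $\epsilon$-large instance.*

Our $c_0$ is small, and we do not determine the best ratio attainable in polynomial time. Our lower bounds also do not cover $\epsilon=1$.

## 4. k-Median algorithm

The algorithm has parameters $s$ and $\theta\in(0,1)$. We set $m=\lfloor\theta ps\rfloor$, assume $m\ge3$, and write $\gamma=\sqrt{(\ln m)/m}$.

Algorithm **SupportedSample**

1. Draw $S=(x_1,\dots,x_s)$ independently and uniformly from $N$.
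2. Consider all sets $K$ of at most $k$ sampled points, and all assignments of the $s$ draws to $K$ in which every median receives at least $m$ draws. A draw need not go to its nearest median. Choose the set and assignment of least total distance.
3. Return $K$.

Step 2 can be done with one minimum-cost flow computation for each $K$.

**Theorem 4.** *On an $\epsilon$-large instance, for every $\delta>0$, with probability at least $1-ke^{-ps\,h(\theta)}-\delta$,*
$$f^N(K)\le\left(\frac2\theta+\frac{700\,\gamma}{\theta^2\delta}\right)\mathrm{OPT}.$$

*Proof overview.* A union bound over all median sets would cost a factor of $k$, because the whole optimal cost may come from one cluster with only about $ps$ draws. We instead measure how far $K$ is displaced from the optimal medians. Lemma 1 shows that the constraint in Step 2 keeps this displacement small. Lemmas 2 to 4 show that a set of small displacement cannot overfit the sample. The remaining error comes from the numbers of draws in the clusters, and it gives the factor $1/\theta$.

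### 4.1. Notation

**Definition 1.** $K^*=\{c_1,\dots,c_k\}$ is an optimal solution whose clusters $C_i$ have masses $w_i=|C_i|/n\ge p$. For $x\in C_i$, let $c(x)=c_i$ and $r(x)=d(x,c_i)=d(x,K^*)$. The average of $r$ over $C_i$ is $\bar r_i$.

**Definition 2.** For a function $F$ on $N$, $\mu F$ is its average over $N$ and $\hat\mu F$ is its average over the draws. Thus $\mu r=\mathrm{OPT}$. We write $f^S(K)=\hat\mu\,d(\cdot,K)$. The fraction of draws in $C_i$ is $\hat w_i$, and the least value of $r$ among those draws is $\ell_i$.

**Definition 3.** For nonempty $K\subseteq N$, let $\Delta_K(x)=d(c(x),K)$. The *residual* and the *displacement* of $K$ are
$$\psi_K(x)=d(x,K)-\Delta_K(x)-r(x),\qquad D(K)=\sum_{i}d(c_i,K)+\sum_{y\in K}r(y).$$

**Definition 4.** $\mathcal E$ is the event that $\hat w_i\ge\theta w_i$ for all $i$.

By Fact 2.1, $\mathcal E$ fails with probability at most $ke^{-ps\,h(\theta)}$. On $\mathcal E$, every cluster has at least $m$ draws.

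### 4.2. Displacement of the output

**Lemma 1.** *On $\mathcal E$, the output $K$ satisfies*
$$f^S(K)\le\hat\mu r+\sum_i\hat w_i\ell_i,\qquad \theta\,\mu\Delta_K\le\hat\mu\Delta_K\le3\hat\mu r,\qquad D(K)\le\frac{6s}{m}\,\hat\mu r .$$

**Proof:** Assign all draws in $C_i$ to the one closest to $c_i$. This assignment is feasible in Step 2, and its average distance is at most $\hat\mu r+\sum_i\hat w_i\ell_i\le2\hat\mu r$. The chosen assignment is no worse, which gives the first claim.

Let $y_j$ be the median to which $x_j$ is assigned. Both $\Delta_K(x_j)$ and $r(y_j)$ are at most $r(x_j)+d(x_j,y_j)$. Each of them therefore sums over $j$ to at most $3s\hat\mu r$. Together with $\theta w_i\le\hat w_i$, this gives the second claim. Each $d(c_i,K)$ occurs at least $m$ times in the first sum, and each $r(y)$ with $y\in K$ occurs at least $m$ times in the second. This gives the third claim. □

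### 4.3. Uniform estimation of the residual

We use chaining, a standard tool for coresets (Cohen-Addad et al., 2022; Huang et al., 2023). We keep a penalty inside the maximum, in the spirit of Liang, Rakhlin, and Sridharan (2015). Our chain runs from $K^*$ to $K$, making the longest changes first.

A *scale* is a number $t=2^j$ with $j\in\mathbb Z$. For nonempty $K\subseteq N$, define
$$Z_t=\{c\in K^*:d(c,K)>t\},\qquad Y_t=\{y\in K:r(y)>t\},\qquad K_t=(K^*\setminus Z_t)\cup Y_t .$$
Every point of $K_t$ is within $t$ of $K$. Every $y\in K$ is within $t$ of $K_t$, because $r(y)\le t$ implies $c(y)\notin Z_t$. The number $D_t(K)=|Z_t|+|Y_t|$ is nonincreasing in $t$. Since the scales below any number $z$ sum to at most $2z$, we have
$$|d(\cdot,K_t)-d(\cdot,K)|\le t,\qquad \sum_t t\,D_t(K)\le2D(K).\tag{1}$$

Next we round distances. For $x$ with $r(x)>0$, let $\varphi_x(z)$ be $\min\{z,mr(x)\}$ rounded up to a multiple of $r(x)/m$. Then $|\varphi_x(z)-\varphi_x(z')|\le|z-z'|+r(x)/m$. Also, $|z-z'|\le r(x)$ implies $|\varphi_x(z)-\varphi_x(z')|\le r(x)$. For nonempty $A\subseteq N$, put
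$$e_A(x)=\varphi_x(d(x,A))-\varphi_x(d(c(x),A)).$$
It follows that
$$|e_A(x)|\le r(x),\qquad |e_A(x)-e_{A'}(x)|\le2\max_{y\in N}|d(y,A)-d(y,A')|+\frac{2r(x)}m.\tag{2}$$

Call $x$ *active* at scale $t$ if $r(x)/m\le t\le mr(x)$. Let $v_{K,t}(x)=e_{K_t}(x)-e_{K_{2t}}(x)$ if $x$ is active at $t$, and let $v_{K,t}(x)=0$ otherwise. For active $x$, (1) and (2) bound $|v_{K,t}(x)|$ both by $2r(x)$ and by $6t+2r(x)/m\le8t$. Hence
$$|v_{K,t}(x)|\le8\min\{r(x),t\}.\tag{3}$$
Our approximation to the residual is $G_K=\sum_t v_{K,t}$.

**Lemma 2.** *For every nonempty $K\subseteq N$, we have $|\psi_K-G_K|\le\frac7m(r+\Delta_K)$ at every point.*

**Proof:** Fix $x$, and write $r=r(x)$ and $\Delta=\Delta_K(x)$. If $r=0$, both functions vanish at $x$. Otherwise the sum telescopes to $G_K(x)=e_{K_{t_0}}(x)-e_{K_{t_1}}(x)$, where $t_0<2r/m$ and $t_1>mr$. We bound three errors.

First, $|d(x,K)-\Delta-e_K(x)|\le(r+3\Delta)/m$. If both $d(x,K)$ and $\Delta$ are at most $mr$, the error comes only from rounding and is at most $r/m$. Otherwise $\Delta>(m-1)r$, and the error is at most $2r\le3\Delta/m$.

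Second, $|e_K(x)-e_{K_{t_0}}(x)|\le6r/m$, by (1) and (2).

Third, $|e_{K_{t_1}}(x)-r|\le2\Delta/m$. If $\Delta>t_1$, the left side is at most $2r<2\Delta/m$. If $\Delta\le t_1$, then $c(x)\in K_{t_1}$, while every $y\in Y_{t_1}$ has $d(x,y)\ge r(y)-r>r$. In this case $d(x,K_{t_1})=r$ and $e_{K_{t_1}}(x)=r$.

Adding the three errors proves the lemma. □

The next lemma counts the possible increments at one scale. Naming a deleted optimal median would take $\log k$ bits, so we describe the effect of the deletion instead.

**Lemma 3.** *Fix a list $W$ of points and a scale $t$. Let $M_t$ be the number of entries of $W$ with $r\ge t/m$. There is a ground set of at most $6m^2M_t$ items such that, for every nonempty $K\subseteq W\cup K^*$, the values of $v_{K,t}$ on $W$ can be decoded from a subset of at most $2D_t(K)$ items. The decoding rule does not depend on $K$.*

**Proof:** For each active $x\in W$, take the closed balls of radii $jr(x)/m$, for $0\le j<m^2$, about $x$ and about $c(x)$. There are at most $2m^2M_t$ such *test balls*. The values $e_A(x)$ at the active points of $W$ are determined by which test balls miss $A$.

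Each of $K_t$ and $K_{2t}$ has the form $A=(K^*\setminus Z)\cup Y$. Here $|Z|+|Y|\le D_t(K)$, and the points of $Y$ are among the entries counted by $M_t$.

Let $Z'$ be the union of the sets $B\cap K^*$ over all test balls $B$ with $B\cap K^*\subseteq Z$. A test ball $B$ misses $A$ exactly when $B\cap K^*\subseteq Z'$ and $B\cap Y=\emptyset$. Moreover, $Z'$ is the union of at most $|Z|$ of these sets, since we may keep only sets that add a new element.

So $A$ is adequately described by at most $|Z|$ test balls and the points of $Y$. These are drawn from at most $3m^2M_t$ items. Use one copy of the items for $K_t$ and another for $K_{2t}$. □

**Lemma 4.** *Let*
$$\Phi=\max_{\emptyset\ne K\subseteq S\cup K^*}\left[(\mu-\hat\mu)G_K-\frac{20\gamma m}{s}D(K)\right].$$
*Then $\Phi\ge0$ and $\mathbf E\Phi\le520\gamma\,\mathrm{OPT}$.*

**Proof:** The choice $K=K^*$ gives zero, so $\Phi\ge0$.

Draw an independent second sample $x'_1,\dots,x'_s$, and let $W$ list all $2s$ draws. Write $\mu G_K$ as the expected average of $G_K$ over the second sample. Move that expectation outside the maximum, and extend the maximum to all nonempty $K\subseteq W\cup K^*$. Neither step decreases the value.

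This family of sets is unchanged when $x_j$ and $x'_j$ are exchanged. So, with independent uniform signs $\sigma_j$,
$$s\,\mathbf E\Phi\le\mathbf E_W\mathbf E_\sigma\max_K\Big[\sum_j\sigma_j\big(G_K(x'_j)-G_K(x_j)\big)-20\gamma mD(K)\Big].$$

Fix $W$. Let $u_{K,t}\in\mathbb R^s$ have entries $v_{K,t}(x'_j)-v_{K,t}(x_j)$. By (1), the inner expectation is at most $\sum_tH_t$, where
$$H_t=\mathbf E_\sigma\max_K\big[\langle\sigma,u_{K,t}\rangle-10\gamma m\,t\,D_t(K)\big].$$
Each of these maxima is nonnegative, again because $K=K^*$ is allowed. By (3),
$$\|u_{K,t}\|^2\le V_t:=128\sum_{x\in W}\min\{r(x),t\}^2 .$$

For each vector $u$ that occurs at scale $t$, let $\mathrm{len}(u)$ be the least size of a subset that describes it in Lemma 3. Different vectors have different descriptions, so
$$\sum_u m^{-5\,\mathrm{len}(u)}\le(1+m^{-5})^{6m^2M_t}\le e^{6M_t/m^3}.$$
We have $\gamma m=(\ln m)/\gamma$ and $\mathrm{len}(u_{K,t})\le2D_t(K)$. Bound the exponential of the maximum by a sum, and apply Jensen's inequality and $\mathbf Ee^{\langle\sigma,z\rangle}\le e^{\|z\|^2/2}$. This gives
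$$H_t\le\frac t\gamma\ln\sum_um^{-5\,\mathrm{len}(u)}\,\mathbf E_\sigma e^{\gamma\langle\sigma,u\rangle/t}\le\frac{\gamma V_t}{2t}+\frac{6tM_t}{\gamma m^3}.$$

For every $z\ge0$ we have $\sum_t\min\{z,t\}^2/t\le4z$. Also $\sum_ttM_t\le2m\sum_{x\in W}r(x)$. Since $\gamma^2m^2\ge3$,
$$\sum_tH_t\le\Big(256\gamma+\frac{12}{\gamma m^2}\Big)\sum_{x\in W}r(x)\le260\gamma\sum_{x\in W}r(x).$$
The last sum has expectation $2s\,\mathrm{OPT}$. □

### 4.4. Combining the estimates

**Proof of Theorem 4:** Assume $\mathcal E$, and let $K$ be the output. Since $d(\cdot,K)=r+\Delta_K+\psi_K$, the bound on $f^S(K)$ in Lemma 1 gives
$$f^N(K)\le\mathrm{OPT}+\sum_i\hat w_i\ell_i+\sum_i(w_i-\hat w_i)\,d(c_i,K)+(\mu-\hat\mu)\psi_K.\tag{4}$$
The term $\hat\mu r$, which need not be concentrated, has cancelled.

Write $z^+=\max\{z,0\}$. The first sum in (4) satisfies
$$\sum_i\hat w_i\ell_i\le\mathrm{OPT}+\sum_i(\hat w_i-w_i)^+\bar r_i+\sum_i\hat w_i(\ell_i-\bar r_i)^+ .$$

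For the second sum, let $f_i$ be the average of $d(\cdot,K)$ over $C_i$. Then $d(c_i,K)\le f_i+\bar r_i$ and $(w_i-\hat w_i)^+\le(1-\theta)w_i$. Hence
$$\sum_i(w_i-\hat w_i)\,d(c_i,K)\le(1-\theta)f^N(K)+\sum_i(w_i-\hat w_i)^+\bar r_i .$$

Lemmas 1, 2 and 4 bound the last term of (4). Altogether $\theta f^N(K)\le2\,\mathrm{OPT}+X$, where
$$X=\sum_i|w_i-\hat w_i|\bar r_i+\sum_i\hat w_i(\ell_i-\bar r_i)^++\Phi+120\gamma\,\hat\mu r+\frac7m\Big(\mathrm{OPT}+\frac{7\hat\mu r}\theta\Big).$$

It remains to bound $\mathbf E[X1_{\mathcal E}]$. We have $\mathbf E|w_i-\hat w_i|\le\sqrt{w_i/s}\le w_i/\sqrt m\le\gamma w_i$. So the first sum contributes at most $\gamma\,\mathrm{OPT}$.

For the second sum, condition on counts $n_i=s\hat w_i$ that satisfy $\mathcal E$. The draws in $C_i$ are independent and uniform in $C_i$. By Markov's Inequality,
$$\mathbf E(\ell_i-\bar r_i)^+\le\int_{\bar r_i}^\infty(\bar r_i/z)^{n_i}\,dz=\frac{\bar r_i}{n_i-1}.$$
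So the second sum contributes at most $\sum_i2\bar r_i/s\le2\,\mathrm{OPT}/m$.

Finally, $\mathbf E\hat\mu r=\mathrm{OPT}$ and $1/m\le\gamma$. Therefore
$$\mathbf E[X1_{\mathcal E}]\le(1+2+520+120+56)\,\frac\gamma\theta\,\mathrm{OPT}\le\frac{700\gamma}\theta\,\mathrm{OPT}.$$
As $X\ge0$, Markov's Inequality completes the proof. □

## 5. Clustering the sample without a constraint

Meyerson et al. generate candidate medians by running a $g$-approximation algorithm on the sample. Their bound for this step approaches $2+2g$. For an exact solver this bound is 4, and it cannot be improved even with samples much larger than $\frac k\epsilon\log k$.

**Fact 5.1.** *Fix $\epsilon_0,\zeta\in(0,1)$. Let $k\to\infty$ with $\epsilon\le\epsilon_0$, $ps\to\infty$ and $ps=o(k)$. There are $\epsilon$-large instances on which, with probability $1-o(1)$, every set of at most $k$ sampled points that minimizes $f^S$ has cost at least $(4-\zeta-o(1))\,\mathrm{OPT}$.*

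**Proof:** Put $L=ps$ and $\tau=(2-\zeta)/L$, and take $n$ sufficiently large. The instance has a *cloud* of $\lceil pn\rceil$ points at mutual distance 2, and one *hub* at distance 1 from each of them. It also has $k-1$ *sites* of co-located points. The sites are at mutual distance $\tau$, and at distance 3 from the cloud and hub. All sites but one hold $\lceil pn\rceil$ points, and the last holds the rest.

Choosing the hub and every site gives total distance $\lceil pn\rceil$. Omitting the hub costs more. With the hub chosen, each median in the cloud saves 1 but leaves another site without a median, at a cost of at least $\tau pn$. So this solution is optimal, and the instance is $\epsilon$-large.

With probability $1-o(1)$, the sample misses the hub and has $q=(1+o(1))L$ draws in the cloud, all distinct. By Chebyshev's and Markov's Inequalities, we may also assume that all but $o(k)$ sites are drawn at most $(1+\zeta/2)L$ times.

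Suppose a sample optimum omits a sampled cloud point. Then it uses all $k$ medians, and at least $k-q$ of them are on sites. One of these either shares its site with another median or is on a site drawn at most $(1+\zeta/2)L$ times. Move it to the omitted point. The total sample distance rises by at most $(1+\zeta/2)L\tau<2$ on the sites and falls by at least 2 on the cloud, a contradiction.

Thus all $q$ sampled cloud points are medians, and at least $q-1$ sites have none. The total distance on $N$ is at least $2(pn-q)+(q-1)\tau pn=(4-\zeta-o(1))pn$. □

The cloud also gives the familiar reason why no ratio below 2 is possible with a number of inspections independent of $n$: the hub will not be found.

## 6. Lower bounds

### 6.1. Sample size

In the next example, the algorithm must choose a few sites to leave without a median. The right choices are the light sites. But there are so many heavy sites that some of them look equally light in the sample.

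**Theorem 5.** *Fix $\epsilon_0,\zeta\in(0,1)$. Let $k\to\infty$ with $\epsilon\le\epsilon_0$, an integer $b$ satisfying $2\le b=o(k)$, and $1/b\le\theta<1$. Suppose an algorithm inspects at most*
$$s\le(1-\zeta)\,\frac{\ln(k/b)}{p\,h(\theta)}$$
*points. Then on some $\epsilon$-large instance, with probability $1-o(1)$, its ratio is at least*
$$\frac2\theta\Big(1-\frac1b-o(1-\theta)\Big).$$

**Proof:** Consider data sets consisting of:

- $b$ *light* sites, each with $\lceil\theta pn\rceil$ co-located points.
- $k-2$ *heavy* sites, each with $\lceil pn\rceil$ co-located points.
- A single point, the *hub*.
- One more site, the *reservoir*, holding all remaining points.

Different sites are at distance 2, and the hub is at distance 1 from each site. We take $n$ sufficiently large in terms of all other parameters. The mass of the reservoir tends to $\pi=1-(k-2)p-b\theta p$. For large $k$ we have $\pi-p\ge(1-\epsilon_0)/2$.

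A solution containing the hub leaves at least $b$ sites at distance 1 from the medians. Any other solution leaves at least $b-1$ sites at distance 2. So it is optimal to choose the hub, the reservoir and the heavy sites, and $\mathrm{OPT}=b\lceil\theta pn\rceil/n$. Since $b\theta\ge1$, the instance is $\epsilon$-large.

*A random instance.* Give names to the $k+b-2$ light and heavy sites. Among these names, form $b$ disjoint blocks of size $q=\lfloor(k+b-2)/b\rfloor\ge k/(2b)$. In each block independently, make one uniformly chosen site light. Index the data points in a uniformly random order.

Fix the coins of the algorithm, and tell it the name of the site of each point it inspects. This determines the answers to all its queries. Make it also inspect its output, and add inspections to reach exactly $s'=s+k$.

Because the order is random, the names it sees form a sample without replacement, however it adapts. As $n\to\infty$, their distribution converges in total variation to that of $s'$ independent draws with site probabilities $\theta p$, $p$ and $\pi$. We may therefore work with these independent draws, in which the hub never appears.

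The observed names determine a set $U$ of $b-1$ sites without a median. If $J$ of these are light, the cost is at least
$$2p\big(b-1-(1-\theta)J\big).\tag{5}$$
We will show that $\mathbf EJ=o(b)$, uniformly over all rules for choosing $U$.

*The light sites cannot be identified.* We use a standard change of measure, as in strong converses for channel coding. Put $\lambda=\ln(k/b)$, which tends to infinity. Call a block *crowded* if more than $\lambda$ of its sites are in $U$. Crowded blocks contribute at most $b/\lambda$ to $J$.

Fix a block, and condition on the light sites of the other blocks. Let $P_j$ be the distribution of the observations when site $j$ of this block is light. Let $Q$ be their distribution when every site of the block has probability $p$ and the reservoir has probability $\pi_0=\pi-(1-\theta)p$.

Let $A_j$ be the event that $j\in U$ and the block is not crowded. Then $\sum_jQ(A_j)\le\lambda$. With $\Lambda_j=\ln(dP_j/dQ)$,
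$$P_j(A_j)\le e^{(1-\zeta/2)\lambda}Q(A_j)+P_j\big[\Lambda_j>(1-\zeta/2)\lambda\big].\tag{6}$$
Averaged over the $q$ choices of $j$, the first term is at most $2\lambda e^{-\zeta\lambda/2}=o(1)$.

Under $P_j$, the variable $\Lambda_j$ is a sum of $s'$ independent terms. Each equals $\ln\theta$ with probability $\theta p$, equals $\ln(\pi/\pi_0)$ with probability $\pi$, and is zero otherwise. We have $0\le\ln(\pi/\pi_0)\le(1-\theta)p/\pi_0$. By Fact 2.1, the mean of one term is at most
$$p\,h(\theta)+\frac{(1-\theta)^2p^2}{\pi_0}=(1+o(1))\,p\,h(\theta),$$
and its second moment is at most
$$\theta p\ln^2\theta+\frac{(1-\theta)^2p^2}{\pi_0^2}\le(2+o(1))\,p\,h(\theta).$$

Since $s'p\,h(\theta)\le(1-\zeta)\lambda+1$, the variable $\Lambda_j$ has mean at most $(1-\zeta+o(1))\lambda$ and variance $O(\lambda)$. Chebyshev's Inequality bounds the second term of (6) by $O(1/\lambda)$.

Summing over the blocks gives $\mathbf EJ=o(b)$, so $J=o(b)$ with probability $1-o(1)$. Dividing (5) by OPT, which tends to $b\theta p$ as $n\to\infty$, gives the stated ratio. The bound holds for every setting of the coins, so by averaging it holds for the randomized algorithm on some fixed instance. □

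### 6.2. Matching the bounds

**Proof of Theorem 1:** Put $\eta=\rho-2$ and $u=1-2/\rho=\eta/\rho$. Fix a small $\zeta>0$, and let
$$\theta_+=1-(1-\zeta)u,\qquad\theta_-=1-(1+\zeta)u .$$
Both are bounded away from zero. A direct calculation gives $2/\theta_+\le\rho-\zeta\eta$ and $2/\theta_-\ge\rho+\zeta\eta$. The series in Fact 2.1 gives $h(\theta_\pm)=(1+O(\zeta))\,h(2/\rho)$.

For the upper bound, apply Theorem 4 with $\theta_+$ and $s=\lceil(1+\zeta)\ln k/(p\,h(\theta_+))\rceil$. Then $ke^{-ps\,h(\theta_+)}\le k^{-\zeta}$ and $m=\Theta(\eta^{-2}\ln k)$. Since $\ln m=o(\ln k)$, we have $\gamma=o(\eta)$. Take $\delta=\sqrt{\gamma/\eta}$. With probability $1-o(1)$, the ratio is at most $\rho-\zeta\eta+o(\eta)\le\rho$.

For the lower bound, apply Theorem 5 with $\theta_-$ and $b=\lceil(\ln k)/u\rceil=k^{o(1)}$. An algorithm that inspects at most $(1-\zeta)\ln(k/b)/(p\,h(\theta_-))$ points has, with probability $1-o(1)$, ratio at least $\rho+\zeta\eta-o(\eta)>\rho$. Here $\ln(k/b)=(1-o(1))\ln k$.

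Letting $\zeta\to0$ proves the theorem. □

**Proof of Theorem 2:** Apply Theorem 4 with $\theta=1-\eta/5$, $\delta=1/6$ and $s=\lceil B\ln(k/\eta)/(p\eta^2)\rceil$, for a large absolute constant $B$. Then $2/\theta\le2+\eta/2$. Since $h(\theta)\ge\eta^2/50$, we have $ke^{-ps\,h(\theta)}\le1/6$. Also $\gamma=O(\eta\sqrt{(\ln B)/B})$, so the remaining term in the ratio is at most $\eta/2$.

For tightness, apply Theorem 5 with $\theta=1/(1+\eta)$, $\zeta=1/2$ and $b=\lceil k^{(1+a)/2}\rceil$. The resulting ratio is $2+2\eta-o(\eta)>2+\eta$. Finally, $h(\theta)\le\eta^2$ and $\ln(k/b)=\Omega(\log(k/\eta))$. □

### 6.3. Polynomial running time

We use the following consequence of the results of Berman and Karpinski (1999). There is a constant $\xi\in(0,1)$ for which this problem is NP-Hard: given a graph of maximum degree 3 with $v$ vertices and edge set $E$, and an integer $\kappa\le v$, distinguish the case that some vertex cover has size at most $\kappa$ from the case that every vertex cover has size at least $\kappa+\xi v$.

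**Proof of Theorem 3:** Let $M=\lceil10/\xi\rceil$ and $c_0=1/M^2$. Define
$$V=2M^2v-2M\kappa+(M+1)|E|\le3M^2v.$$

*The instance.* We build a network of weighted *locations* and $v+1$ *junctions*. There is a junction $o$, and a junction $o_x$ for each vertex $x$.

- Each vertex $x$ has a *group* of $2M^2$ locations of weight 1. Each is linked to $o$ with length 1 and to $o_x$ with length $1-1/M$.
- Each edge $xy$ is a location of weight $M$, linked to $o_x$ and $o_y$ with length $1+1/M$.
- Let $T$ be the total weight so far. There are $P=\lceil(T+1)/(1-\epsilon)\rceil$ *padding* locations of weight 1, each linked to $o$ with length $3(V+2)$.

Distances are shortest-path distances, and $k=\kappa+1+P$. A location of weight $w$ holds $wR$ data points, and each junction holds one. The integer $R$ exceeds $2(v+1)$ times the diameter and is fixed below. In this proof, costs are total distances divided by $R$.

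*The instance is $\epsilon$-large.* Take an optimal solution, breaking ties in the same way for co-located points. Suppose some median serves no location. Deleting it increases the cost by less than $1/2$. There are more than $k$ locations, and placing this median at a location without one saves at least $1-1/M$. This contradicts optimality.

So every cluster has at least $R$ points. Also $n\le R(T+P+1)\le RP/\epsilon\le Rk/\epsilon$, as required.

*A small cover gives a cheap solution.* Suppose there is a cover of size at most $\kappa$, and enlarge it to size exactly $\kappa$. Choose $o$, the junctions of the cover, and all padding locations. The locations cost at most $V$ and the junctions at most 1.

A $(2+c_0)$-approximation therefore costs at most
$$(2+c_0)(V+1)\le2V+3v+3.\tag{7}$$
It has a median at every padding location, since omitting one costs at least $3(V+2)$.

*A cheap solution without junctions gives a small cover.* Suppose such an approximation contains no junction. Let it have medians in $i$ groups and at $j$ edge locations, so $i+j\le\kappa+1$. Take the $i$ corresponding vertices and both endpoints of each of the $j$ edges. Let $z$ be the number of edges still uncovered. Adding one endpoint of each gives a cover of size at most $\kappa+1+j+z$.

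A path between locations consists of hops, each through one junction. A hop within a group has length at least $2-2/M$, and every other hop has length at least 2. This gives the following bounds.

- A group location without a median is at distance at least $2-2/M$ from the medians. The distance is at least 2 if its whole group has no median.
- An edge location without a median is at distance at least 2.
- Each of the $z$ uncovered edges is at distance at least 4. Its first hop reaches an adjacent edge or the group of an endpoint, and none of these holds a median.

The cost is thus at least
$$\big[4M^2v-4Mi-2(\kappa+1)\big]+M\big(2|E|-2j+2z\big).$$
Using $i\le\kappa+1-j$, this is at least
$$2V+2M(j+z)-2|E|-2(\kappa+1)-4M.$$
Compare this with (7), using $2|E|\le3v$ and $\kappa\le v$. We get $2M(j+z)\le8v+4M+5$. The cover therefore has size at most $\kappa+4+4v/M$, which is less than $\kappa+\xi v$ for large $v$.

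*The reduction.* Index the points in a uniformly random order and run the supposed algorithm. The probability that it inspects or outputs a junction is at most
$$\frac{(v+1)\big(k^{O(1)}n^{1-\beta}+k\big)}{n}.$$
Since $k=O(v)$ and $n\ge R$, we can make this at most $1/6$ with $R$ polynomial in $v$. Then $n$ is polynomial in $v$, and so is the running time.

If a cover of size at most $\kappa$ exists, then with probability at least $1/2$ we obtain a cover of size less than $\kappa+\xi v$. We accept only when we have such a cover. This is an RP algorithm for an NP-Hard problem. □
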